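# The Ball-Relaxed Gradient-Projection Algorithm with Arbitrary Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball-relaxed gradient-projection algorithm for the split feasibility problem replaces the level sets of two functions by balls built from their moduli of strong convexity. We ask what happens when the values $\alpha,\beta$ given to the algorithm exceed the true moduli $\sigma,\nu\ge0$, so that the balls need not contain the sets. Suppose that the problem is consistent, the functions are convex and Lipschitz on bounded sets, and the first one is strongly convex or takes a negative value. We prove weak convergence for all such $\alpha,\beta>0$, and we find the exact stepsize bound $2/\big(2-\sigma/\alpha+(1+\sqrt{1-\nu/\beta})\|A\|^2\big)$. We then minimize smooth convex objectives under a strongly convex constraint with $L$-Lipschitz gradient and a Slater point. The method is Fejér-monotone on all these problems, for the usual stepsizes, exactly when $\alpha\ge 3L/4$ if $L\le4\sigma$, and $\alpha\ge L+\sigma-\sqrt{L\sigma}$ if $L\ge4\sigma$. This threshold is also exact for convergence when two objectives with a common minimizer alternate. We give applications to inconsistent problems and to the split equality problem.

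## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1}$$

Byrne's CQ algorithm [2] solves it by projecting onto $C$ and $Q$. These projections are expensive for level sets of convex functions,

$$C=\{x: c(x)\le0\},\qquad Q=\{y: q(y)\le 0\}.$$

Yang [3], following Fukushima [4], therefore projected onto half-spaces. For strongly convex $c$ and $q$, Yu et al. [5] used the balls

$$
\begin{aligned}
C_n&=\{x: c(x_n)+\langle\xi_n,x-x_n\rangle+\tfrac\alpha2\|x-x_n\|^2\le0\},\\
Q_n&=\{y: q(Ax_n)+\langle\eta_n,y-Ax_n\rangle+\tfrac\beta2\|y-Ax_n\|^2\le0\},
\end{aligned}\tag{2}
$$

where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. Li et al. [6] combined these balls with the gradient-projection algorithm (see Xu [7]) and obtained

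$$x_{n+1}=P_{C_n}\big(x_n-\tau_n[(I-P_{C_n})x_n+A^*(I-P_{Q_n})Ax_n]\big). \tag{3}$$

They proved weak convergence for $0<a\le\tau_n\le b<2/(2+\|A\|^2)$. They also treated a stepsize in the style of López et al. [8], which does not use $\|A\|$.

The norm of $A$ is thus not needed, but the moduli still are. The proofs rest on the inclusions $C\subseteq C_n$ and $Q\subseteq Q_n$, which can fail once $\alpha$ or $\beta$ is too large. The ball $C_n$ may then even be disjoint from $C$. *For which $\alpha$ and $\beta$ does the algorithm work?*

The other extreme is known when $\nabla c$ is $L$-Lipschitz. For $\alpha\ge L$ the balls lie inside $C$, as in the moving balls method of Auslender et al. [9] and its later versions [10–12]. We have found no analysis for a fixed $\alpha$ between the modulus and $L$, or for a nonsmooth function whose modulus is overestimated.

Let $\sigma\in[0,\alpha]$ and $\nu\in[0,\beta]$ be true moduli of $c$ and $q$, and put

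$$\rho=2-\frac\sigma\alpha,\qquad \chi=1+\sqrt{1-\frac\nu\beta}. \tag{4}$$

We replace an empty ball by its centre. For a consistent SFP with $\sigma>0$ or $\inf c<0$, we show that (3) converges weakly when $b<2/(\rho+\chi\|A\|^2)$. This bound cannot be enlarged for any values of the parameters. Since $\rho,\chi\le2$, neither the moduli nor strong convexity itself is needed.

For a general smooth convex objective the value of $\alpha$ does matter. If $\sigma>0$, $\nabla c$ is $L$-Lipschitz and $\inf c<0$, the exact threshold for Fejér monotonicity is

$$\alpha^*=\begin{cases}3L/4,& L\le4\sigma,\\ L+\sigma-\sqrt{L\sigma},& L\ge4\sigma.\end{cases}\tag{5}$$

It is strictly below the moving balls constant $L$. It is sufficient for convergence, and it is necessary if two objectives with a common minimizer may alternate. We do not determine the exact convergence threshold for a single objective, but we show that $\alpha>L/2$ is not enough.

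Section 2 collects definitions and proves two lemmas on balls. Section 3 treats the SFP, and Section 4 treats general objectives and inconsistent problems. Section 5 applies the results to the split equality problem.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $t_+=\max\{t,0\}$. All convex functions are real-valued and Lipschitz on bounded sets. They are therefore weakly lower semicontinuous, and their subdifferentials are nonempty and bounded on bounded sets.

**Definition 1.** A function $c$ has *modulus* $\sigma\ge0$ if $c-\frac\sigma2\|\cdot\|^2$ is convex. A sequence $\{x_n\}$ is *Fejér-monotone* with respect to $S$ if $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $z\in S$ and all $n$.

**Lemma 2** (see [13]). *A sequence that is Fejér-monotone with respect to a nonempty set $S$, and whose weak cluster points all lie in $S$, converges weakly to a point of $S$.*

**Lemma 3** (see [13, 14]). *If $k$ is convex with $M$-Lipschitz gradient, then*

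$$k(y)\ge k(x)+\langle\nabla k(x),y-x\rangle+\tfrac1{2M}\|\nabla k(y)-\nabla k(x)\|^2, \tag{6}$$

*and hence $\langle\nabla k(x)-\nabla k(y),x-y\rangle\ge\frac1M\|\nabla k(x)-\nabla k(y)\|^2$. Conversely, if values and gradients prescribed at finitely many points of $\mathbb R^d$ satisfy (6) for all pairs, they belong to a convex function with $M$-Lipschitz gradient.*

**Definition 4.** For convex $c$, $x\in H$, $\xi\in\partial c(x)$ and any $\alpha>0$, put

$$m_x(u)=c(x)+\langle\xi,u-x\rangle+\tfrac\alpha2\|u-x\|^2,\qquad o=x-\frac\xi\alpha,\qquad R=\frac1\alpha\sqrt{(\|\xi\|^2-2\alpha c(x))_+}.$$

The *relaxed ball* $B$ is the closed ball with centre $o$ and radius $R$.

Thus $B=\{m_x\le0\}$ whenever that set is nonempty, and in particular whenever $R>0$. Otherwise $B=\{o\}$, a convention also found in [11]. In both cases $m_x(u)\ge\frac\alpha2(\|u-o\|^2-R^2)$. For $y\in H$ we write

$$P_By=o+t(y-o), \tag{7}$$

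where $t=0$ if $R=0$, and $t=R/\max\{R,\|y-o\|\}$ otherwise.

In the next two lemmas, $c$ has modulus $\sigma\ge0$ and $\theta=\min\{1,\sigma/\alpha\}$. The first lemma replaces the usual projection inequality, which requires $z\in B$. A related estimate for upper models is used in [10].

**Lemma 5.** *For all $y,z\in H$,*

$$\|z-o\|^2\le R^2+(1-\theta)\|x-z\|^2+\tfrac2\alpha c(z), \tag{8}$$

$$\|P_By-z\|^2\le t\big(\|y-z\|^2-\|y-P_By\|^2\big)+(1-t)\big((1-\theta)\|x-z\|^2+\tfrac2\alpha c(z)\big). \tag{9}$$

*Proof.* The subgradient inequality gives $c(z)\ge m_x(z)-\frac\alpha2(1-\theta)\|x-z\|^2$, which yields (8).

For $t=1$, (9) is trivial. For $t<1$ we have $R=t\|y-o\|$ and

$$\|P_By-z\|^2=t\|y-z\|^2+(1-t)\|o-z\|^2-t(1-t)\|y-o\|^2.$$

Insert (8) and use

$$(1-t)R^2-t(1-t)\|y-o\|^2=-t(1-t)^2\|y-o\|^2=-t\|y-P_By\|^2.\qquad\square$$

**Lemma 6.** *Let $c(z)\le0$, $e=x-z$, $p=x-P_Bx$ and $0\le\theta'\le\theta$.*

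1. *$\|p\|^2\le(1+\sqrt{1-\theta})\langle p,e\rangle$.*
2. *If $R\ge\theta'\|e\|/2$, then $\|p\|^2\le(2-\theta')\langle p,e\rangle$.*
3. *If $R<\theta'\|e\|/2$, then $\|u-z\|\le\kappa\|e\|$ for all $u\in B$, where $\kappa=\theta'/2+\sqrt{\theta'^2/4+1-\theta}$. Moreover, $\kappa<1$ if $\theta'<\theta$.*
4. *$c(x)\le\max\{\|\xi\|,\alpha\|e\|\}\,\|p\|$.*

*Proof.* For parts 1 and 2 we may assume $\delta=\|p\|>0$. Write $p=\delta v$, so that $x-o=(R+\delta)v$, and put $h=\langle v,e\rangle$. Expanding $\|z-o\|^2=\|(R+\delta)v-e\|^2$ in (8) gives

$$\theta\|e\|^2+\delta^2+2R\delta\le2(R+\delta)h.$$

Hence $0<h\le\|e\|$, and $j=\delta/h-1$ satisfies

$$j^2+\frac{2R}{h}\,j\le1-\theta.$$

Since $\|p\|^2=(1+j)\langle p,e\rangle$, only the case $j>0$ needs attention. Then $j\le\sqrt{1-\theta}$, which is part 1. In part 2 we have $j^2+\theta'j\le1-\theta'$, that is, $(j+1)(j-1+\theta')\le0$. So $j\le1-\theta'$.

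Part 3 follows from $\|u-z\|\le R+\|o-z\|$ and (8). The inequality $\kappa<1$ is equivalent to $1-\theta<1-\theta'$.

For part 4, if $\{m_x\le0\}$ is nonempty, then $m_x(P_Bx)\le0$ gives $c(x)\le\langle\xi,p\rangle$. Otherwise $\xi=\alpha p$, and $c(x)\le\langle\xi,e\rangle\le\alpha\|e\|\|p\|$. $\square$

Part 1 reflects the fact that $P_Bx$ is a subgradient projection relaxed by a factor of at most two, the limit of Polyak's classical range [15].

## 3. The Algorithms and Their Convergence

In this section $\alpha,\beta>0$ are arbitrary, and $c,q$ have moduli $\sigma\in[0,\alpha]$ and $\nu\in[0,\beta]$. The upper restrictions lose nothing, since a modulus can always be decreased. The numbers $\rho,\chi\in[1,2]$ are given by (4). We assume:

**(H)** The solution set $S$ of (1) is nonempty, and $\sigma>0$ or $\inf c<0$.

From now on, $C_n$ is the relaxed ball of $c$ at $x_n$ with parameter $\alpha$, and $Q_n$ is that of $q$ at $Ax_n$ with parameter $\beta$. We denote the centre and radius of $C_n$ by $o_n$ and $R_n$, and put

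$$p_n=(I-P_{C_n})x_n,\qquad s_n=(I-P_{Q_n})Ax_n,\qquad u_n=p_n+A^*s_n.$$

**Algorithm 1.** Choose $x_0\in H_1$ and stepsizes $0<a\le\tau_n\le b$. Set

$$y_n=x_n-\tau_nu_n,\qquad x_{n+1}=P_{C_n}y_n. \tag{10}$$

**Theorem 7.** *Assume (H) and $b<2/(\rho+\chi\|A\|^2)$. Then the sequence of Algorithm 1 is Fejér-monotone with respect to $S$ and converges weakly to a point of $S$.*

*Proof.* Let $\theta=\sigma/\alpha$. If $\theta=0$, put $\theta'=0$. Otherwise choose $\theta'\in(0,\theta)$ so close to $\theta$ that the bound on $b$ holds with $\rho'=2-\theta'$ in place of $\rho$. Fix $z\in S$, write $e_n=x_n-z$, and let $t_n$ be the number in (7) for the projection in (10).

We first prove Fejér monotonicity. Call $n$ *small* if $R_n<\theta'\|e_n\|/2$. For small $n$, Lemma 6(3) gives $\|e_{n+1}\|\le\kappa\|e_n\|$ with a fixed $\kappa<1$.

For every other $n$, apply Lemma 6(2) to $c$ and Lemma 6(1) to $q$. This gives

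$$\langle u_n,e_n\rangle\ge W_n:=\frac{\|p_n\|^2}{\rho'}+\frac{\|s_n\|^2}{\chi}. \tag{11}$$

By the Cauchy–Schwarz inequality, $\|u_n\|^2\le(\rho'+\chi\|A\|^2)W_n$. So there are constants $\varepsilon,a'>0$ with

$$\tau_n\|u_n\|^2\le(2-\varepsilon)W_n,\qquad \tau_nW_n\ge a'(\|p_n\|^2+\|s_n\|^2). \tag{12}$$

It follows that $\|y_n-z\|^2\le\|e_n\|^2-\varepsilon\tau_nW_n$ and $\|y_n-x_n\|^2\le2\tau_nW_n$. Put

$$E_n=\|p_n\|^2+\|s_n\|^2+\|y_n-x_n\|^2.$$

Then $\|y_n-z\|^2\le\|e_n\|^2-\varepsilon_0E_n$ for a fixed $\varepsilon_0>0$, and (9) yields

$$\|e_{n+1}\|^2\le\|e_n\|^2-\varepsilon_0t_nE_n-(1-t_n)\theta\|e_n\|^2. \tag{13}$$

Thus the sequence is Fejér-monotone.

If $e_n\to0$, we are done. Otherwise only finitely many $n$ are small, and (13) gives $t_nE_n\to0$ and $(1-t_n)\theta\to0$. We claim that $\liminf t_n>0$. This is clear if $\theta>0$.

Let $\theta=0$, and choose $w$ with $c(w)<0$. The sequences $x_n,y_n,\xi_n,o_n$ are bounded. Applying (9) with $w$ in place of $z$ gives, for some constant $K$,

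$$\|x_{n+1}-w\|^2-\|x_n-w\|^2\le Kt_n\|y_n-x_n\|+(1-t_n)\tfrac2\alpha c(w).$$

The first term on the right tends to zero. Hence $t_n\ge1/2$ for infinitely many $n$, since otherwise $\|x_n-w\|^2\to-\infty$.

Enlarging $K$ if necessary, we have $c(x_n)-c(w)\le K\|\xi_n\|$, so

$$\alpha^2R_n^2\ge K^{-2}\big(c(x_n)-c(w)\big)_+^2-2\alpha c(x_n).$$

For some $\varepsilon_1>0$, the right side is bounded below by a positive constant whenever $c(x_n)\le\varepsilon_1$. So there is $t_*\in(0,1/2]$ such that $c(x_n)\le\varepsilon_1$ implies $t_n\ge t_*$.

Now $\|x_{n+1}-x_n\|\le\|y_n-x_n\|+\|p_n\|$. Together with Lemma 6(4) and the Lipschitz property of $c$, this gives $c(x_{n+1})\le K'\sqrt{E_n}$ for a constant $K'$. Since $t_nE_n\to0$, for large $n$ the inequality $t_n\ge t_*$ implies $c(x_{n+1})\le\varepsilon_1$, and so $t_{n+1}\ge t_*$. The claim follows by induction.

Consequently $p_n\to0$ and $s_n\to0$. By Lemma 6(4), $\limsup c(x_n)\le0$ and $\limsup q(Ax_n)\le0$. Every weak cluster point therefore lies in $S$, and Lemma 2 applies. $\square$

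The second algorithm of [6] does not use $\|A\|$, and it also tolerates wrong moduli.

**Algorithm 2.** Choose $x_0\in H_1$ and $0<a\le\gamma_n\le b$. Use (10) with

$$\tau_n=\gamma_n\frac{\|p_n\|^2+\|s_n\|^2}{\|u_n\|^2},$$

and with $\tau_n=0$ if $u_n=0$.

**Theorem 8.** *Assume (H) and $b<2/\max\{\rho,\chi\}$. Then the sequence of Algorithm 2 is Fejér-monotone with respect to $S$ and converges weakly to a point of $S$. In particular, $b<1$ suffices for all $\alpha,\beta>0$.*

*Proof.* Choose $\theta'$ as before, now with $b\max\{\rho',\chi\}<2$. Let $n$ not be small. If $u_n=0$, then $W_n=0$ by (11), and (12) is trivial. Otherwise

$$\tau_n\|u_n\|^2\le b\max\{\rho',\chi\}W_n,\qquad \tau_n\ge \frac a{1+\|A\|^2}.$$

So (12) holds, and the proof of Theorem 7 uses the stepsizes only through (12). $\square$

Both bounds are exact.

**Theorem 9.** *Fix $\alpha,\beta>0$, $\sigma\in[0,\alpha]$, $\nu\in[0,\beta]$ and the value of $\|A\|$. For every constant stepsize $\tau>2/(\rho+\chi\|A\|^2)$, there is a consistent SFP on $\mathbb R$, with these data and $\inf c<0$, on which Algorithm 1 has an orbit of period two. The same holds for Algorithm 2 with every constant $\gamma>2/\max\{\rho,\chi\}$.*

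*Proof.* Let $A$ be a positive number. For $0<\varepsilon\le\alpha-\sigma/2$ put

$$c(x)=\tfrac\sigma2x^2+\big(2\alpha-\tfrac32\sigma-\varepsilon\big)|x|-\varepsilon,\qquad q(y)=\tfrac\nu2y^2+(\beta\chi-\nu)A|y|.$$

The coefficients of $|x|$ and $|y|$ are nonnegative, so these functions have moduli $\sigma$ and $\nu$. The point $0$ solves the SFP.

At $x_n=1$, Definition 4 and the identity $\chi^2-2\chi+\nu/\beta=0$ give

$$C_n=\Big[-1,\,-1+\frac{\sigma+2\varepsilon}\alpha\Big],\qquad Q_n=\{(1-\chi)A\}.$$

Hence $p_n=\rho-2\varepsilon/\alpha$ and $s_n=\chi A$. Whenever $\tau_nu_n\ge2$ we get $x_{n+1}=-1$, and by symmetry $x_{n+2}=1$.

For Algorithm 1, $\tau u_n=\tau(\rho-2\varepsilon/\alpha+\chi A^2)>2$ if $\varepsilon$ is small.

For Algorithm 2 with $\gamma\chi>2$, take $\varepsilon=\alpha-\sigma/2$. Then $p_n=0$ and $\tau_nu_n=\gamma\chi>2$.

For Algorithm 2 with $\gamma\rho>2$, take $\varepsilon$ small and subtract a large constant from $q$, so that $s_n=0$. Then $\tau_nu_n=\gamma(\rho-2\varepsilon/\alpha)>2$. $\square$

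**Remark 10.** For correct moduli the bound of Theorem 7 is $2/(1+\|A\|^2)$. The estimates in [6] already permit this value, and Theorem 9 shows that it is optimal. The bound $2/(2+\|A\|^2)$ stated in [6] is exactly the one that is safe for every $\alpha$ when $\beta$ is correct.

The condition "$\sigma>0$ or $\inf c<0$" cannot simply be omitted. For $c(x)=|x|$ and $x_0=1/(2\alpha)$ we have $C_n=\{-x_n\}$, whatever the stepsizes.

## 4. General Convex Objectives

In a consistent SFP the gradient of the objective vanishes at a solution. We now remove this restriction. In this section $c$ has modulus $\sigma>0$, its gradient is $L$-Lipschitz, and $\inf c<0$. The number in (5) can be written as

$$\alpha^*=L(1-r+r^2),\qquad r=\min\{1/2,\sqrt{\sigma/L}\}.$$

Since the objective behind (3) changes from step to step, we allow the same here.

**Algorithm 3.** Let $f_n$ run cyclically through $N\ge1$ convex functions with $\ell$-Lipschitz gradients. Choose $x_0$ and $0<a\le\tau_n\le b<2/\ell$. Set

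$$x_{n+1}=P_{C_n}(x_n-\tau_n\nabla f_n(x_n)).$$

For $\alpha\ge L$, the model $m_x$ lies above every tangent plane of $c$. The next lemma shows that for $\alpha\ge\alpha^*$ it still lies above the tangent plane at $z$ wherever $\|u-z\|\ge\|x-z\|$.

**Lemma 11.** *If $\alpha\ge\alpha^*$, then for all $x,u,z$,*

$$m_x(u)\ge c(z)+\langle\nabla c(z),u-z\rangle+\frac{rL}2\big(\|u-z\|^2-\|x-z\|^2\big).$$

*Proof.* The function $k=c-\frac{r^2L}2\|\cdot\|^2$ is convex, and its gradient is Lipschitz with constant $M=(1-r^2)L$. Put

$$e=x-z,\quad d=u-x,\quad g=\nabla k(x)-\nabla k(z),\quad \zeta=\frac r{1-r}.$$

Using both inequalities of Lemma 3 and $(1+2\zeta)/M=1/((1-r)^2L)$, we obtain

$$
\begin{aligned}
k(x)-k(z)-\langle\nabla k(z),e\rangle+\langle g,d\rangle
&\ge\frac{1+2\zeta}{2M}\|g\|^2+\langle g,d-\zeta e\rangle\\
&\ge-\frac L2\|(1-r)d-re\|^2.
\end{aligned}
$$

Adding the contribution of the quadratic part of $c$ gives

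$$
\begin{aligned}
&2\big[m_x(u)-c(z)-\langle\nabla c(z),u-z\rangle\big]\\
&\quad\ge r^2L(\|e\|^2+2\langle e,d\rangle)-L\|(1-r)d-re\|^2+\alpha\|d\|^2\\
&\quad=rL(\|e+d\|^2-\|e\|^2)+(\alpha-\alpha^*)\|d\|^2.\qquad\square
\end{aligned}
$$

The following estimate covers both Algorithm 3 and the extra term $p_n$ of Algorithm 1.

**Lemma 12.** *Let $\alpha\ge\alpha^*$ and $\omega\in\{0,1\}$. Let $f_n$ be any convex functions with $\ell$-Lipschitz gradients, all minimized over $C$ at $z$, with $\{\nabla f_n(z)\}$ bounded. Suppose that*

$$y_n=x_n-\tau_n(\nabla f_n(x_n)+\omega p_n),\qquad x_{n+1}=P_{C_n}y_n,$$

*where $0<a\le\tau_n\le b<2/(\ell+2\omega)$. Put $e_n=x_n-z$ and $d_n=x_{n+1}-x_n$, and let $t_n$ be as in (7). Then, for some $\varepsilon>0$,*

$$\|e_{n+1}\|^2\le\|e_n\|^2-\varepsilon\big(t_n\|d_n\|^2+(1-t_n)\|e_n\|^2\big). \tag{14}$$

*Moreover, either $x_n\to z$, or else $d_n\to0$, $\nabla f_n(x_n)\to0$ and $\limsup c(x_n)\le0$.*

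*Proof.* Slater's condition gives $\nabla f_n(z)=-\lambda_n\nabla c(z)$ with $\lambda_n\ge0$ and $\lambda_nc(z)=0$. The $\lambda_n$ are bounded, because $\nabla c(z)\ne0$ if $c(z)=0$.

Put $g_n=\nabla f_n(x_n)-\nabla f_n(z)$. Lemmas 3 and 6(1) give

$$
\begin{aligned}
-2\langle g_n,e_n+d_n\rangle&\le-\tfrac2\ell\|g_n\|^2+2\|g_n\|\|d_n\|\le\tfrac\ell2\|d_n\|^2,\\
-2\langle p_n,e_n+d_n\rangle&\le-\|p_n\|^2+2\|p_n\|\|d_n\|\le\|d_n\|^2.
\end{aligned}
$$

With $\vartheta=1-b(\ell+2\omega)/2>0$, it follows that

$$
\begin{aligned}
\|y_n-z\|^2-\|y_n-x_{n+1}\|^2-\|e_n\|^2
&=-\|d_n\|^2-2\tau_n\langle\nabla f_n(x_n)+\omega p_n,e_{n+1}\rangle\\
&\le-\vartheta\|d_n\|^2+2\tau_n\lambda_n\langle\nabla c(z),e_{n+1}\rangle.
\end{aligned}
$$

Write $\Delta_n=\|e_{n+1}\|^2-\|e_n\|^2$. If $t_n\lambda_n>0$, then $m_{x_n}(x_{n+1})\le0=c(z)$, so Lemma 11 gives $2\langle\nabla c(z),e_{n+1}\rangle\le-rL\Delta_n$. In every case, (9) now yields

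$$(1+t_n\tau_n\lambda_nrL)\Delta_n\le-\vartheta t_n\|d_n\|^2-(1-t_n)\theta\|e_n\|^2,$$

where $\theta=\min\{1,\sigma/\alpha\}>0$. This proves (14).

If $e_n\not\to0$, then (14) gives $t_n\to1$ and $d_n\to0$. Since $x_{n+1}\in C_n$, we have $\|p_n\|\le\|d_n\|\to0$. Also $y_n-x_{n+1}=(1-t_n)(y_n-o_n)\to0$, because $y_n$ and $o_n$ are bounded. Hence $\nabla f_n(x_n)\to0$, and Lemma 6(4) gives $\limsup c(x_n)\le0$. $\square$

**Theorem 13.** *Let $\alpha\ge\alpha^*$, and suppose that the set $S$ of common minimizers of the $N$ objectives over $C$ is nonempty. From any starting point, the sequence of Algorithm 3 is Fejér-monotone with respect to $S$ and converges weakly to a point of $S$. If some objective has nonzero gradient at a point $z\in S$, then $x_n\to z$ in norm at a linear rate.*

*Proof.* Apply Lemma 12 with $\omega=0$ and $z\in S$. Fejér monotonicity follows from (14).

Suppose $x_n\not\to z$. Then every weak cluster point lies in $C$. Since $d_n\to0$ and the order is cyclic, $\nabla f(x_n)\to0$ for each of the $N$ objectives $f$. By convexity and weak lower semicontinuity, every weak cluster point minimizes each $f$ over the whole space. So Lemma 2 applies. In this case $z$ is also an unconstrained minimizer of every objective.

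Therefore, if $\nabla f(z)\ne0$ for some objective $f$, then $x_n\to z$. At the steps that use $f$,

$$(1-t_n)\|y_n-o_n\|=\|y_n-x_{n+1}\|\ge a\|\nabla f(x_n)\|-\|d_n\|.$$

So $1-t_n$ is eventually bounded away from zero at those steps. By (14), $\|e_n\|$ eventually contracts by a fixed factor in every $N$ steps. $\square$

**Theorem 14.** *Let $0<\sigma\le L$ and $0<\alpha<\alpha^*$. There are a quadratic $c$ on $\mathbb R^2$ satisfying the assumptions of this section, and convex quadratics $f_0,f_1$ with $\ell$-Lipschitz gradients, $\ell<2$, with the following properties.*

1. *The origin is the only minimizer of $f_0$ over $C$, and it also minimizes $f_1$.*
2. *Algorithm 3 with $\tau_n=1$ has an orbit of period two.*
3. *The first step of this orbit, which uses only $f_0$, increases the distance to the origin.*

*Proof.* Let $D=\operatorname{diag}(L,\sigma)$ and $c(u)=\frac12\langle Du,u\rangle+\langle h,u\rangle$, with $h\ne0$ to be chosen. Then $\inf c<0$, and $m_x(u)=\langle h,u\rangle+\Lambda(x,u)$, where

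$$\Lambda(x,u)=\tfrac12\langle Dx,x\rangle+\langle Dx,u-x\rangle+\tfrac\alpha2\|u-x\|^2.$$

Put $k_1=\sqrt{r(2-r)}$, $k_2=\sqrt{1-2r}$, and

$$x=(1-r)(k_1,k_2),\qquad w=(-rk_1,k_2).$$

Then $\|x\|=\|w\|$ and $\|w-x\|^2=2r(1-r^2)$. Since $\sigma k_2^2=r^2Lk_2^2$ for both branches of $r$,

$$2\Lambda(x,w)=-L(1-r^2)(k_1^2-r^2k_2^2)+\alpha\|w-x\|^2=(\alpha-\alpha^*)\|w-x\|^2<0.$$

We choose $h$ so that

$$\langle h,w\rangle>0,\qquad m_x(w)<0,\qquad m_w(x)<0. \tag{15}$$

If $r<1/2$, this is possible because $x$ and $w$ are linearly independent, so $\langle h,x\rangle$ and $\langle h,w\rangle$ can be prescribed. If $r=1/2$, then $w=-x$ and $\Lambda(w,x)=\Lambda(x,w)$, and a small positive multiple of $w$ works.

Take $\lambda>0$ with $\|w-\lambda h\|<\|w\|$. Shrink $x$ slightly, keeping (15), so that

$$\|w-\lambda h\|<\|x\|<\|w\|.$$

Whenever $\|v'\|<\|v\|$, the matrix

$$K=\frac{(v-v')(v-v')^T}{\langle v-v',v\rangle}$$

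is positive semidefinite, has norm less than $2$, and satisfies $v-Kv=v'$. Choose such matrices $K_0,K_1$ with $x-K_0x=w-\lambda h$ and $w-K_1w=x$. Define

$$f_0(u)=\tfrac12\langle K_0u,u\rangle-\lambda\langle h,u\rangle,\qquad f_1(u)=\tfrac12\langle K_1u,u\rangle.$$

Property 1 holds because $0\in C$ and $\langle h,u\rangle<0$ on $C\setminus\{0\}$. The gradient steps send $x$ to $w$ and $w$ to $x$, and by (15) the projections do not alter them. This proves properties 2 and 3. $\square$

Since $\alpha^*\to L$ as $\sigma\to0$, the moving balls constant $L$ is optimal, in both senses of Theorem 14, for constraints that are only known to be convex.

For a single objective, the analogy with gradient descent suggests that $\alpha>L/2$ might give convergence. This is false. We construct a cycle by interpolation, a technique used in [16].

**Proposition 15.** *There are $\sigma>0$, $L<2$, a function $c$ on $\mathbb R^2$ satisfying the assumptions of this section, and a linear objective, for which Algorithm 3 with $\alpha=1$ and $\tau_n=1$ has an orbit of period four.*

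*Proof.* Let $v=(0,1)$ and $\varepsilon>0$, and read indices modulo $4$. Put

$$
\begin{aligned}
x_0&=(5,\,9\varepsilon),& x_1&=(-5-19.8\varepsilon,\,11+11\varepsilon),\\
x_2&=(-5,\,-9\varepsilon),& x_3&=(5-19.8\varepsilon,\,11-11\varepsilon),
\end{aligned}
$$

and $R_0=9+11\varepsilon$, $R_2=9-11\varepsilon$, $R_1=R_3=0$. Define

$$o_i=x_{i+1}-R_iv,\qquad \xi_i=x_i-o_i,\qquad c_i=\tfrac12(\|\xi_i\|^2-R_i^2),$$

$$G_{ij}=c_j-c_i-\langle\xi_i,x_j-x_i\rangle-\tfrac14\|\xi_j-\xi_i\|^2.$$

At $\varepsilon=0$ we have $\xi_0=(10,-2)$, $\xi_2=(-10,-2)$, $\xi_1=\xi_3=(0,11)$, $c_0=c_2=11.5$ and $c_1=c_3=60.5$. Hence

$$G_{01}=G_{23}=103.75,\qquad G_{10}=G_{32}=G_{12}=G_{30}=4.75,\qquad G_{21}=G_{03}=3.75.$$

For every $\varepsilon$, expansion gives $G_{02}=G_{20}=81\varepsilon^2$ and $G_{13}=G_{31}=40\varepsilon^2$. Fix a small $\varepsilon>0$. Then $G_{ij}>0$ for all $i\ne j$, and $c_0<\|\xi_0\|^2/4$.

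Now replace $v$ in the definition of $o_i$ by the unit vector along $x_i+\mu v-x_{i+1}$, and recompute $\xi_i$ and $c_i$. For large $\mu$ the strict inequalities persist. Moreover, $x_{i+1}$ is now the projection of $x_i+\mu v$ onto the ball with centre $o_i$ and radius $R_i$.

By strictness, there are $\sigma>0$ and $L<2$ such that the values $c_i-\frac\sigma2\|x_i\|^2$ and gradients $\xi_i-\sigma x_i$ satisfy (6) with $M=L-\sigma$. Interpolate them by Lemma 3 and add $\frac\sigma2\|\cdot\|^2$ to obtain $c$. Then $\inf c\le c_0-\|\xi_0\|^2/4<0$. The points $x_i$ form an orbit for the objective $-\mu\langle v,\cdot\rangle$. $\square$

We now return to Algorithm 1, without assuming consistency.

**Corollary 16.** *Let $c$ be as in this section, and let $q$ be convex with $L'$-Lipschitz gradient. Suppose that (1) has no solution. If $\alpha\ge\alpha^*$, $\beta>0$ and $b<2/(2+L'\|A\|^2/\beta)$, then Algorithm 1 converges weakly to a minimizer of $q\circ A$ over $C$.*

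*Proof.* As $C$ is bounded, a minimizer $z$ exists, and $q(Az)>0$. By Definition 4, $s_n=\psi_n\eta_n/\beta$ with $\psi_n\in[0,1]$. When $q(Ax_n)>0$,

$$\psi_n=1-\sqrt{\big(1-2\beta q(Ax_n)/\|\eta_n\|^2\big)_+}\ \ge\ \min\{1,\beta q(Ax_n)/\|\eta_n\|^2\},$$

where we take $\psi_n=1$ if $\eta_n=0$. Apply Lemma 12 with $\omega=1$ and $f_n=(\psi_n/\beta)\,q\circ A$. The sequence is Fejér-monotone with respect to the set of minimizers.

If $x_n\not\to z$, all weak cluster points lie in $C$. So $\liminf q(Ax_n)\ge q(Az)>0$, and hence $\liminf\psi_n>0$. Thus $\nabla(q\circ A)(x_n)\to0$. Every weak cluster point is therefore a minimizer, and Lemma 2 applies. $\square$

With the true modulus $\alpha=\sigma$, the condition $\alpha\ge\alpha^*$ means $L\le4\sigma/3$. By overestimating the modulus on purpose, it can be met for every ratio $L/\sigma$.

## 5. Application to the Split Equality Problem

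Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, not both zero. The split equality problem (see Moudafi [17]) asks for

$$x\in C,\quad y\in Q,\qquad Ax=By. \tag{16}$$

On $H_1\times H_2$ put

$$g(x,y)=\max\{c(x),q(y)\},\qquad T(x,y)=Ax-By.$$

Then $C\times Q=\{g\le0\}$. The function $g$ need not be strongly convex, even when $c$ and $q$ are. Section 3 nevertheless lets us relax $C\times Q$ by a single ball.

**Algorithm 4.** Choose $w_0\in H_1\times H_2$, any $\alpha>0$, and $0<a\le\gamma_n\le b<1$. Let $D_n$ be the relaxed ball of $g$ at $w_n$. Put $p_n=w_n-P_{D_n}w_n$ and $u_n=p_n+T^*Tw_n$, and set

$$w_{n+1}=P_{D_n}\Big(w_n-\gamma_n\frac{\|p_n\|^2+\|Tw_n\|^2}{\|u_n\|^2}\,u_n\Big),$$

with a zero gradient step if $u_n=0$.

**Theorem 17.** *Suppose that (16) has a solution and that the convex functions $c$ and $q$ both take negative values. Then $\{w_n\}$ converges weakly to a solution of (16).*

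*Proof.* Problem (16) is the SFP for the operator $T$ and the functions $g$ and $\frac12\|\cdot\|^2$. With $\beta=1$, every relaxed ball of the second function is $\{0\}$, so Algorithm 4 is Algorithm 2 for this SFP. Since $\inf g<0$, Theorem 8 applies with $\sigma=0$. $\square$
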